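# On Causality in Efficient Semi-Supervised Learning and Domain Adaptation: a Cryptographic Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A widely used principle says that unlabelled data cannot help to predict an effect from its cause, because the distribution of the cause is independent of the labelling mechanism. Its justifications concern learners with unlimited computation, while the evidence for it concerns practical algorithms. We determine when the principle holds for polynomial-size learners, in arbitrary efficiently samplable models. In causal semi-supervised learning, unlabelled data can lower the excess log-loss by an inverse polynomial if and only if public-key encryption exists. When it exists, the best efficient risk can approximate any non-increasing function of the total number of labelled and unlabelled samples. Under the learning-with-errors assumption, the principle already fails for a single-index mechanism. In anti-causal learning, a purely computational gain is possible if and only if one-way functions exist. Under covariate shift, an improvement from chance to negligible error is equivalent to non-interactive key exchange. Under concept drift, or covariate shift with a polynomially bounded density ratio, we prove unconditionally that there is no gain. The computational asymmetry between the two causal directions is thus the gap between private-key and public-key cryptography.

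## 1 Introduction

In semi-supervised learning (SSL) and unsupervised domain adaptation (UDA), a learner receives $m$ labelled source samples and $n$ unlabelled target samples, and must predict a target label $Y$ from its feature $X$. A basic question is whether the unlabelled samples are worth collecting.

Schölkopf et al. (2012) proposed that the causal direction decides this. If $X$ causes $Y$, then $P(X)$ and $P(Y|X)$ are chosen independently, and unlabelled data should be useless. Wu, Gong, Manton, Aickelin and Zhu (2024) made this precise for regular parametric models. They encode the causal direction and the distribution shift in a product prior, and analyse the Bayesian mixture predictor. In SSL they obtain an excess risk of order $1/m$ in the causal direction and $1/(m+n)$ in the anti-causal direction.

The causal half of this theory rests on a conditional independence, which makes the unlabelled data cancel from the posterior. In high dimensions, however, the posterior may be infeasible to compute. Knowledge of $P(X)$ might then show a learner how to extract information that the labels already contain. To know whether the principle applies to algorithms, one must decide whether this can happen when cause and mechanism are exactly independent.

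We answer this question in the framework of Wu et al., with efficient samplability in place of parametric regularity. The principle holds for efficient learners exactly when public-key encryption does not exist. Any inverse-polynomial gain in log-loss, in any causal model, can be turned into an encryption scheme. This precision matters because the risks being compared are typically of order $1/m$. Conversely, any encryption scheme yields a causal model in which, beyond a fixed number of labels, an unlabelled sample is worth as much as a labelled one. The remaining causal settings and shift conditions have different answers, which are collected in Table 1.

## 2 Related Work

**Causality and Semi-Supervised Learning.** Seeger (2000) observed that independent priors on $P(X)$ and $P(Y|X)$ make unlabelled data irrelevant to Bayesian prediction. The causal interpretation is due to Schölkopf et al. (2012). Von Kügelgen et al. (2020) extend it to features that include both causes and effects, and Jin et al. (2021) test it on language data. Mey and Loog (2019) survey the statistical impossibility results. These results place no limit on computation.

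**Computation and Sample Size.** Decatur, Goldreich and Ron (1999) show, assuming one-way functions, that additional labelled data can make learning tractable. Spreading a key over many examples, as we do below, goes back to this work. Azar and Nadler (2024) give low-degree evidence that unlabelled data help computationally in sparse Gaussian mixtures. That problem is anti-causal, and its feature distribution depends on the parameter that determines the classifier.

**Learning and Key Agreement.** The closest work is Karchmer (2024). Building on Pietrzak and Sjödin (2008), he obtains key agreement from a multimodal task on which no efficient unimodal learner beats chance, and constructs such a task from noisy parities. We borrow the idea of letting one party draw the inputs and the other label them. Haitner et al. (2020) show that constant computational correlation between two parties implies key agreement for infinitely many sizes. Liu, Mazor and Pass (2025) characterize public-key encryption by the hardness of a white-box learning problem.

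Our equivalences concern unlabelled data and distinguish the causal directions and shift conditions. Our main reduction allows the supervised learner to be almost as good as the semi-supervised one, and it works at every size at which the gap holds. It combines one-way secret-key agreement (Ahlswede and Csiszár, 1993; Holenstein and Renner, 2005), the duality between log-loss and pseudoentropy (Vadhan and Zheng, 2012), and reconciliation by polar codes (Renes, Renner and Sutter, 2013).

## 3 Preliminaries

Logarithms are natural unless a base is shown. All objects are indexed by a size $\lambda$ in an infinite set $\Lambda\subseteq\mathbb N$. *Efficient* means computable by randomized circuits of size polynomial in $\lambda$. This convention applies to models, learners, cryptographic schemes and adversaries alike.

A quantity is *negligible* if it is $\lambda^{-\omega(1)}$. It is *noticeable* if it is at least $\lambda^{-c}$ for some $c$ and all large $\lambda$. In constructions we ignore the negligible error of sampling non-dyadic probabilities.

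### 3.1 Cryptographic Basics

- A *one-way function* (OWF) is an efficient function that no efficient algorithm inverts on a random input, except with negligible probability.
- *Public-key encryption* (PKE) consists of efficient key generation, bit encryption and decryption. Decryption errs with negligible probability, and $(pk,\mathrm{Enc}_{pk}(0))$ is indistinguishable from $(pk,\mathrm{Enc}_{pk}(1))$. Strings are encrypted bit by bit.
- In a *non-interactive key exchange* (NIKE), two efficient parties with independent coins $a,a'$ simultaneously send $M_A(a)$ and $M_B(a')$. They then compute bits $k_A(a,M_B)$ and $k_B(a',M_A)$, which differ with negligible probability. No efficient algorithm guesses $k_B$ from the two messages with non-negligible advantage.

The decisional Diffie–Hellman assumption gives NIKE, NIKE gives PKE, and PKE gives OWFs. OWFs give pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999). There is no black-box construction of PKE from OWFs (Impagliazzo and Rudich, 1989).

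### 3.2 Polar Codes and Distributional Inversion

**Fact A** (Mondelli, Hassani and Urbanke, 2016, Theorems 1 and 2). *There is an absolute constant $\beta$ with the following property. For every binary memoryless symmetric channel of capacity $I$ bits and every power of two $N$, there is a polar code of length $N$ and rate at least $I-\beta N^{-1/5}$ whose successive cancellation decoder has block error at most $1/10$.*

The code is linear. Its decoder has polynomial size when $N$, the number of channel outputs, and the bit length of the transition probabilities are polynomial.

**Fact B** (Impagliazzo and Luby, 1989). *Let $f$ be efficient, $\xi$ uniform, and $\delta$ noticeable. Suppose that for every efficient $A$ and all large $\lambda$, the pairs $(\xi,f(\xi))$ and $(A(f(\xi)),f(\xi))$ have total variation distance greater than $\delta$. Then OWFs exist.*

## 4 Problem Formulation

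Features are bit strings and labels are bits. The learner sees $m$ labelled source samples $D$, a set $U$ of $n$ unlabelled target features, and a target feature $X'$ with hidden label $Y'$. Samples are independent given the parameters, and $m,n$ are polynomially bounded.

### 4.1 Causal Settings

**Definition 1 (Efficient Models).** In a *causal model*, $X$ is drawn using a parameter $\Theta_X$, and $Y$ is drawn from $X$ using an independent parameter $\Theta_{Y|X}$. In an *anti-causal model*, $Y$ is drawn using $\Theta_Y$, and $X$ given $Y=y$ is drawn using $\Theta_{X_y}$; these three parameters are independent. All priors and sampling steps are efficient.

Each parameter has a source copy and a target copy, marked $s$ and $t$. The copies are equal if the parameter is *invariant*. They are independent, possibly with different priors, if it is *shifted*.

This is the prior structure used by Wu et al. A causal model describes SSL if nothing is shifted, covariate shift if only $\Theta_X$ is, concept drift if only $\Theta_{Y|X}$ is, and general shift if both are.

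### 4.2 The Gain from Unlabelled Data

A predictor $b$ outputs a binary fraction in $(0,1)$, its probability for $Y'=1$. Let $L(b)$ be its expected log-loss, averaged over the parameters $\Theta$ and the data. Its excess risk is
$$\mathcal R(b)=L(b)-H(Y'\mid X',\Theta).$$
The mixture predictor minimizes this risk, and access to $U$ lowers the minimum by $I(Y';U\mid D,X')$. In a causal model, the labels in $D$ and $Y'$ are jointly independent of $U$ given their features. Hence
$$I(Y';U\mid D,X')=0.\tag{1}$$

**Definition 2 (Gain).** A model has a *gain* if there are $m,n$, a noticeable $\gamma$, and an efficient predictor $b(D,U,X')$ such that every efficient predictor $b'(D,X')$ satisfies
$$\mathcal R(b')\ge \mathcal R(b)+\gamma\quad\text{for all large }\lambda.$$
The gain is *computational* if $I(Y';U\mid D,X')$ is negligible. It is *total* if some efficient classifier using $U$ has negligible error, while every efficient classifier without $U$ has negligible advantage over a fair coin.

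By (1), every gain in a causal model is computational.

## 5 Main Results

| Setting | Shift condition | Does $U$ help the mixture? | Can there be a computational gain? |
|---|---|---|---|
| $X\to Y$ | concept drift or general shift | no | never |
| $X\to Y$ | covariate shift, polynomial density ratio | no | never |
| $X\to Y$ | covariate shift | no | a total gain iff NIKE exists; any gain implies PKE |
| $X\to Y$ | none (SSL) | no | iff PKE exists |
| $Y\to X$ | any | in general, yes | iff OWFs exist |

*Table 1: The value of unlabelled data. The third column follows Wu et al. (2024). The fourth is proved here.*

All proofs are in the Appendix. The implications in this section preserve the set of sizes $\Lambda$.

### 5.1 Cryptographic Characterization

Independence of cause and mechanism lets us assign them to two parties who share no secret. Alice draws the cause parameters, announces the source features and $X'$, and keeps $U$. Bob draws the mechanism parameters, announces the source labels, and keeps $Y'$. Alice is now a semi-supervised learner, and an eavesdropper is a supervised learner.

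**Theorem 1 (Encryption from a Log-loss Gap).** *Consider an efficient protocol between parties with independent coins. Alice sends one message, and Bob sends one reply and keeps a bit $Y$. Let $T$ be the transcript. Suppose that Alice efficiently predicts $Y$ with log-loss $L$. Suppose also that, for some noticeable $\gamma$, every efficient predictor from $T$ has log-loss at least $L+2\gamma$ for all large $\lambda$. Then PKE exists.*

Alice may be far from certain of $Y$, and the eavesdropper may know a great deal about it. Only the difference between their losses matters.

### 5.2 Excess Risk in Causal Learning

**Theorem 2 (Causal Learning).** *The following are equivalent.*

*(a) PKE exists.*

*(b) Some efficient causal model, under some shift condition, has a gain.*

*(c) There is a polynomial $m_0$ with the following property. Let $N_1,\dots,N_\lambda$ be any polynomially bounded positive integers, and put*
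$$r(s)=\frac{\log 2}{\lambda}\,\bigl|\{j:N_j>s\}\bigr|.$$
*There is an efficient causal SSL model such that, for all polynomially bounded $m\ge m_0$ and $n\ge0$, and all large $\lambda$:*

- *some efficient predictor has $\mathcal R\le r(m+n)+1/\lambda$;*
- *every efficient predictor has $\mathcal R\ge r(m+n)-1/\lambda$.*

On a polynomial range of sample sizes, every non-increasing function with values in $[0,\log2]$ is within $1/\lambda$ of such an $r$. So there are two possibilities. Either no causal model has any gain, or causal learning curves can depend on $m+n$ in an essentially arbitrary way. In the statistical theory, dependence on $m+n$ is the mark of the anti-causal direction.

We next bound, without assumptions, how much computation unlabelled data can save. Let $Z=X'$ if $\Theta_X$ is shifted. Otherwise let $Z$ consist of $X'$ and the features in $D$. Define
$$B=\sum_z\max_\theta P(Z=z\mid\Theta_X^t=\theta),$$
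where $\theta$ ranges over the support of the prior. This is the Shtarkov sum of the features (Shtarkov, 1987). It does not depend on the mechanism.

**Theorem 3 (Cost of Discarding Unlabelled Data).** *In an efficient causal model, let $b$ be any predictor, evaluated under an efficiently computable loss with values in $[0,M]$. For every $\varepsilon\in(0,1/2]$ there is a predictor that does not use $U$ and whose expected loss exceeds that of $b$ by at most $5M\varepsilon$. It uses $O(B\varepsilon^{-3}\log^2(B/\varepsilon))$ simulations of the model and of $b$.*

With a fixed number $k$ of feature values, counting types gives $B\le(m+2)^{k-1}$. In that setting, which is the one studied by Wu et al., their conclusion therefore holds for efficient learners too.

**Theorem 4 (Causal Learning under Shift).**

*(a) No efficient causal model with concept drift or general shift has a gain.*

*(b) No efficient causal model with covariate shift has a gain if $\max_x P_T(x)/P_S(x)$ is almost surely bounded by a fixed polynomial. Here $P_S,P_T$ are the source and target feature distributions.*

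*(c) Some efficient causal model with covariate shift has a total gain if and only if NIKE exists. This remains true if one requires $P_T\ll P_S$.*

**Remark 1.** Part (b) is consistent with Theorem 2, although the density ratio in SSL equals one. In SSL, the $m$ labelled features come from the same unknown distribution as $U$. Under covariate shift, the test point is the only other sample that depends on $\Theta^t_X$.

### 5.3 Excess Risk in Anti-Causal Learning

**Theorem 5 (Anti-causal Learning).** *Fix any shift condition. Some efficient anti-causal model under that condition has a computational gain if and only if OWFs exist. If they exist, then for every polynomial $m$ there is such a model in which unlabelled data lower the efficient excess risk from at least $\log2-1/\lambda$ to at most $1/\lambda$.*

Theorems 2 and 5 together give the following.

**Corollary 6 (Causal Asymmetry).** *Computational gains occur in anti-causal learning but never in causal learning if and only if one-way functions exist and public-key encryption does not.*

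## 6 A Single-Index Example

The mechanism in Theorem 2(c) runs an encryption algorithm. We now show that an ordinary regression model suffices. Put $d=\lambda$, let the feature be $(x,w)\in\mathbb Z_q^d\times\mathbb Z_q$, and let
$$P(Y=1\mid x,w)=\cos^2\!\Bigl(\frac{\pi(\langle\theta,x\rangle+w)}{q}\Bigr),\qquad \theta\text{ uniform on }\mathbb Z_q^d.\tag{2}$$

We assume that learning with errors (LWE; Regev, 2009) is hard at inverse-polynomial noise. Precisely, for every $a$ there are an odd prime $q=\mathrm{poly}(d)$ and an integer noise distribution with $\mathbb E|e|\le qd^{-a}$ for which the following holds. Polynomially many pairs $(x,\langle\theta,x\rangle+e\bmod q)$, with uniform $x$ and independent noise, are indistinguishable from uniform pairs.

**Theorem 7 (Single-Index Mechanism).** *Assume LWE. For all constants $c,\varepsilon>0$ there is an efficient causal SSL model with mechanism (2) such that, for large $d$:*

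- *an efficient predictor with $O(d^3\log^4d)$ labelled and polynomially many unlabelled samples has $\mathcal R\le\varepsilon$;*
- *every efficient predictor with $d^c$ labelled and no unlabelled samples has $\mathcal R\ge1/4-\varepsilon$.*

The features lie on random walks whose interiors have low probability. The unlabelled data trace the walks, and the learner propagates estimates along them, as in graph-based SSL. The endpoints are random subset sums, as in Regev's cryptosystem. Hardness of periodic single-index models for supervised learners was studied by Song, Zadik and Bruna (2021).

## 7 Extensions to Other Labels and Losses

The implication from a gain to PKE also holds for labels of polynomial length $\ell$, predicted one bit at a time. Bob announces a uniform position of $Y'$ and the bits before it, and keeps the bit at that position. This divides all losses by $\ell$, and Theorem 1 applies.

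The constructions for Theorems 2, 4 and 5 also give gaps in classification error. The converse below uses the near-optimal forecaster idea of Haitner et al. (2020).

**Proposition 8 (Classification Error).** *Suppose that, in an efficient causal model, an efficient classifier using $U$ beats every efficient classifier without $U$ by a fixed constant $\gamma>0$ in error probability, for all large $\lambda$. Then PKE exists on an infinite subset of $\Lambda$.*

## 8 Conclusions

For efficient learners, the statement that unlabelled data never help in the causal direction is equivalent to the impossibility of public-key encryption. It is therefore false under standard assumptions. Causal direction still matters, since every causal counterexample yields a public-key cryptosystem, while one-way functions suffice in the anti-causal direction.

Our results concern non-uniform computation and risks averaged over the prior. Two questions remain open. One is whether inverse-polynomial gaps in classification error imply PKE. The other is whether PKE alone gives a gain, not necessarily total, under covariate shift.

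## Appendix A: Proofs

### A.1 Two Lemmas on Log-loss

Write $h_2$ for binary entropy and $\mathrm{kl}$ for binary relative entropy.

**Lemma 9.**

*(i) If guessing $1$ with probability $b$ is correct with probability at most $1/2+\eta$, then $L(b)\ge\log2-2\eta$.*

*(ii) Let $p,\bar p$ be $[0,1]$-valued with $\mathbb E|p-\bar p|\le\delta\le1/4$. Then $b=\sqrt\delta+(1-2\sqrt\delta)\bar p$ satisfies $\mathbb E\,\mathrm{kl}(p\|b)\le8\sqrt\delta$.*

*(iii) Replacing $b\in(0,1)$ by $(\lfloor Jb\rfloor+1)/(J+1)$ increases the log-loss by at most $1/J$.*

**Proof.** For (i), use $-\log u\ge\log2-(2u-1)$. For (ii), use
$$\mathrm{kl}(p\|b)\le\frac{(p-b)^2}{b(1-b)}\le\frac{2|p-\bar p|+2\delta}{\sqrt\delta/2}.$$
In (iii), each label keeps at least a fraction $J/(J+1)$ of its probability. ∎

The next lemma is a binary form of the theorem of Vadhan and Zheng (2012). We include a short proof.

**Lemma 10.** *Let $\gamma$ be noticeable. Suppose that every efficient predictor of a bit $Y$ from $T$ has log-loss at least $h+\gamma$ for all large $\lambda$. Fix a polynomial $s$ and a noticeable $\varepsilon$. For all large $\lambda$ there is a function $p(T)\in(0,1)$ such that*

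1. *$|\mathbb E[(Y-p(T))g(T)]|\le\varepsilon$ for every Boolean circuit $g$ of size at most $s$;*
2. *$\mathbb E\,h_2(p(T))\ge h+3\gamma/4$.*

**Proof.** Write $f_w=\sum_g w_gg$, summing over the finitely many such circuits. Let $w$ minimize the continuous coercive function
$$\mathbb E\bigl[\log(1+e^{f_w})-Yf_w\bigr]+\varepsilon\|w\|_1.$$
Put $f=f_w$ and $p=e^f/(1+e^f)$. By optimality, $\mathbb E[(Y-p)g]$ lies in $[-\varepsilon,\varepsilon]$, and it equals $\varepsilon\,\mathrm{sgn}(w_g)$ when $w_g\ne0$. This proves the first claim and gives $\mathbb E[(Y-p)f]\ge0$. Therefore
$$\mathbb E\,h_2(p)=\mathbb E[\log(1+e^f)-pf]\ge\mathbb E[\log(1+e^f)-Yf].\tag{3}$$
The right side is the log-loss of $p$.

Comparison with $w=0$ gives $\|w\|_1\le1/\varepsilon$. Draw $J=\lceil64/(\varepsilon\gamma)^2\rceil$ circuits independently with probabilities proportional to $|w_g|$. Let $\tilde f$ be the average of the functions $\|w\|_1\mathrm{sgn}(w_g)g$, or zero if $w=0$. By the variance bound, some draw has $\mathbb E|\tilde f-f|\le\gamma/8$.

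The loss in (3) is 1-Lipschitz in $f$. Since $\tilde f$ takes at most $2J+1$ values, the corresponding probabilities can be stored in a table, at a further cost of $\gamma/8$ by Lemma 9(iii). We obtain an efficient predictor with loss at most $\mathbb E\,h_2(p)+\gamma/4$. The hypothesis now gives the second claim. ∎

### A.2 Proof of Theorem 1

Let $b$ be Alice's prediction, $J=\lceil1/\gamma\rceil$, $W=\lfloor Jb\rfloor$, and $h=H(Y\mid W)$. Lemma 9(iii) gives $h\le L+\gamma$. So the hypothesis of Lemma 10 holds.

**The code.** The channel that maps a bit $u$ to $(W,u\oplus Y)$ is symmetric and has capacity $1-h/\log2$ bits. It has at most $2J$ outputs. Its transition probabilities are dyadic with polynomial bit length, because the protocol is efficient.

Let $N$ be the least power of two above $\max\{\lambda/\gamma^2,(4\beta/\gamma)^5\}$, and let $\mathcal C$ be the code from Fact A. The number of cosets of $\mathcal C$ in $\mathbb F_2^N$ is at most
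$$\exp\bigl(N(h+\gamma/4)\bigr).\tag{4}$$

**The scheme.** The public key consists of Alice's messages in $N$ independent runs. The secret key is her coins.

To encrypt a bit $x$, complete the $N$ runs as Bob, obtaining private bits $\mathbf Y=(Y_1,\dots,Y_N)$. Draw $\mathbf c\in\mathcal C$ and $\mathbf r\in\mathbb F_2^N$ uniformly. Send Bob's replies together with
$$\mathbf c\oplus\mathbf Y,\qquad\mathbf r,\qquad x\oplus\langle\mathbf r,\mathbf Y\rangle.$$

To decrypt, Alice computes $W_1,\dots,W_N$. Together with $\mathbf c\oplus\mathbf Y$, these are the outputs of $N$ independent uses of the channel on input $\mathbf c$. She recovers $\mathbf c$, and hence $\mathbf Y$ and $x$, with probability at least $9/10$.

**Replacing the private bits.** Suppose an efficient distinguisher separates $x=0$ from $x=1$ with advantage $\delta=\lambda^{-a}$ for infinitely many $\lambda$. Its output is an efficient randomized function of $x$ and the independent pairs $(T_j,Y_j)$. Let $s$ be a polynomial bound on the size of that function. Apply Lemma 10 with this $s$ and $\varepsilon=\delta/(8N)$.

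Replace the $Y_j$, one at a time, by bits $\tilde Y_j\sim\mathrm{Ber}(p(T_j))$. In a single step, fix all other pairs and all coins. What remains is a circuit $g(T,y)$ of size at most $s$, and
$$\bigl|\mathbb E\,g(T,Y)-\mathbb E\,g(T,\tilde Y)\bigr|=\bigl|\mathbb E[(Y-p(T))(g(T,1)-g(T,0))]\bigr|\le2\varepsilon.$$
After all replacements, for both values of $x$, the advantage is still at least $\delta-4N\varepsilon=\delta/2$.

**The replaced scheme is statistically secure.** The variables $\zeta_j=-\log P(\tilde Y_j\mid T_j)$ are independent and nonnegative. Their mean is at least $h+3\gamma/4$, and their second moment is at most $8/e^2<2$. Hence $\mathbb Ee^{-t\zeta_j}\le\exp(-t\,\mathbb E\zeta_j+t^2)$ for $t\ge0$. Taking $t=\gamma/8$ gives
$$P\Bigl(\sum_j\zeta_j<N(h+\gamma/2)\Bigr)\le e^{-N\gamma^2/64}.\tag{5}$$

Fix the transcripts. Let $\mu$ be the conditional law of $\tilde{\mathbf Y}$, with all atoms larger than $e^{-N(h+\gamma/2)}$ deleted. By (5), the expected deleted mass is at most $e^{-N\gamma^2/64}$.

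The vector $\mathbf c\oplus\tilde{\mathbf Y}$ is uniform on the coset of $\tilde{\mathbf Y}$, so it reveals only that coset. The total variation distance between the two encryptions is therefore at most the deleted mass plus
$$\sum_{\text{cosets }S}\mathbb E_{\mathbf r}\Bigl|\sum_{y\in S}\mu(y)(-1)^{\langle\mathbf r,y\rangle}\Bigr|\le\sum_S\Bigl(\sum_{y\in S}\mu(y)^2\Bigr)^{1/2}\le e^{-N\gamma/8}.$$
The first inequality uses orthogonality of the characters. The second uses Cauchy–Schwarz, (4), and $\sum_y\mu(y)^2\le\max_y\mu(y)$.

The distance is negligible, which contradicts the advantage $\delta/2$. So the scheme is secure. Encrypting the same bit under $\lambda$ independent keys and taking a majority makes the decryption error negligible. Security is preserved by a hybrid argument. ∎

### A.3 Proof of Theorem 2

For (b)⇒(a), apply Theorem 1 to the protocol in Section 5.1. It reproduces the law of the model, and its transcript is $(D,X')$. For (c)⇒(b), take every $N_j=m_0+1$, with $m=m_0$ and $n=1$. It remains to prove (a)⇒(c).

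**The model.** Let $F_K:\{0,1\}^\lambda\to\{0,1\}$ be a pseudorandom function with $\lambda$-bit keys. Let $\ell$ be a polynomial length to which encryptions of $\lambda$ bits are padded. Let $\mathbb F$ be a binary field with at least $2^\lambda$ elements that can encode a secret key.

For each $j\le\lambda$, the parameter $\Theta_X$ contains an independent key pair $(pk_j,sk_j)$. It also contains a uniform polynomial $f_j$ over $\mathbb F$ of degree at most $N_j$ with $f_j(0)=sk_j$, as in Shamir (1979). A feature is
$$X=\bigl(t,\ (pk_j,f_j(t))_{j\le\lambda},\ v,\ i,\ z\bigr).$$
Here $t\in\mathbb F\setminus\{0\}$, $v\in\{1,\dots,\lambda\}$ and $z\in\{0,1\}^\lambda$ are independent and uniform. Independently, $i$ is uniform on $\{1,\dots,\ell\}$ with probability $1/(2\lambda)$, and is $0$ otherwise.

The parameter $\Theta_{Y|X}$ consists of independent uniform keys $K_j$ and encryption coins $\rho_j$. The label is $F_{K_v}(z)$ if $i=0$, and the $i$th bit of $\mathrm{Enc}_{pk_v}(K_v;\rho_v)$ otherwise. The mechanism reads $pk_v$ from the feature, so the two parameters are independent. Labels are deterministic, so $\mathcal R=L$.

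**Upper bound.** Put $m_0=2\lambda^3\ell$. Except with probability $\lambda\ell e^{-\lambda}$, the labelled sample contains every pair $(v,i)$ with $i\ge1$. It then reveals all the ciphertexts.

The $m+n+1$ observed values of $t$ are distinct except with negligible probability. For each $j$ with $N_j\le m+n$, interpolation gives $sk_j$, and decryption gives $K_j$. If the test feature has such an index $v$, assign probability $1-1/(4\lambda)$ to the computed label. Otherwise output $1/2$. The loss is at most $r(m+n)+1/\lambda$.

**Lower bound.** Fix $j$ with $N_j>m+n$, and condition on the test feature having $v=j$. At most $N_j$ values of $f_j$ are observed. At distinct nonzero points these are uniform and independent of the key pair.

The data and the test label can therefore be simulated from $pk_j$, the $j$th ciphertext, and oracle access to $F_{K_j}$. By security of the encryption, we may replace the ciphertext by an encryption of $0^\lambda$. We may then replace $F_{K_j}$ by a random function. Each step changes the accuracy of an efficient classifier negligibly.

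After these steps, the test label is an independent fair bit unless $i\ge1$ or its string $z$ occurs in the labelled sample. The conditional accuracy is thus at most $1/2+1/(4\lambda)$ plus a negligible term. That term is uniform in $j$, since the worst $j$ can be built into the circuit. By Lemma 9(i), the conditional loss is at least $\log2-1/\lambda$. Averaging over $v$ completes the proof. ∎

### A.4 Proof of Theorem 3

Write $\Theta$ for $\Theta_X^t$ in this proof. Given $Z$, the triple $(D,X',Y')$ is independent of $(\Theta,U)$. It can also be sampled efficiently from $Z$, by drawing the remaining parameters and data afresh.

Let $r(\theta,z)$ be the expected loss of $b$ when this triple is drawn given $Z=z$, and $U$ is drawn independently using $\theta$. The true expected loss of $b$ is $\mathbb E\,r(\Theta,Z)$.

The new predictor proceeds as follows.

1. Draw $K=\lceil(B/\varepsilon)\log(1/\varepsilon)\rceil$ parameters $\theta_j$ from the prior.
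2. Estimate each $r(\theta_j,Z)$ from $O(\varepsilon^{-2}\log(K/\varepsilon))$ simulations, and select the $\hat\theta$ with the smallest estimate.
3. Run $b$ on the real $(D,X')$, with unlabelled data generated from $\hat\theta$.

The selection depends only on $Z$ and fresh coins, so the expected loss is $\mathbb E\,r(\hat\theta,Z)$. By Hoeffding's inequality, all estimates are within $M\varepsilon$ with probability at least $1-\varepsilon$. Hence
$$\mathbb E\,r(\hat\theta,Z)\le\mathbb E\min_j r(\theta_j,Z)+3M\varepsilon.$$

The posterior of $\Theta$ given $Z=z$ has density $\rho(\theta,z)=P(z\mid\theta)/P(z)$ with respect to the prior $\omega$. Moreover,
$$\mathbb E\,\rho(\Theta,Z)=\sum_z\sum_\theta\omega(\theta)\frac{P(z\mid\theta)^2}{P(z)}\le B.$$
So $\tau(z)=P(\rho>B/\varepsilon\mid Z=z)$ satisfies $\mathbb E\,\tau(Z)\le\varepsilon$.

Fix $z$. Let $F(t)$ and $G(t)$ be the prior and posterior probabilities that $r(\theta,z)\le t$. Then $g=(G(t)-\tau(z))_+$ satisfies $g\le(B/\varepsilon)F(t)$. By convexity of $g\mapsto\varepsilon^g$ on $[0,1]$,
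$$P\bigl(\min_jr(\theta_j,z)>t\bigr)=(1-F(t))^K\le\varepsilon^{g}\le1-g+\varepsilon\le1-G(t)+\tau(z)+\varepsilon.$$
Integrating over $t\in[0,M]$ and averaging over $z$ gives $\mathbb E\min_jr(\theta_j,Z)\le\mathbb E\,r(\Theta,Z)+2M\varepsilon$. ∎

### A.5 Proof of Theorem 4

**(a)** The target mechanism is independent of $(D,U,X')$. Hence $P(Y'=1\mid D,U,X')$ is the probability that a fresh target mechanism labels $X'$ with $1$. Repeated simulation and Lemma 9(ii) approach the unrestricted optimal loss within any inverse polynomial, using only $X'$.

**(b)** The source and target parameters are independent, so the density bound holds for every pair in their supports. Fixing one source parameter shows that $B$ is polynomial. An efficient predictor outputs polynomially many bits, so its log-loss has a polynomial bound $M$. Apply Theorem 3 with $\varepsilon=\gamma/(10M)$.

**(c)** Suppose there is a total gain. Alice draws $\Theta_X^t$, $U$ and $X'$, and sends $X'$. Bob draws $\Theta^s_X$, the mechanism and $D$, and sends $D$. Neither message depends on the other. Bob's bit is the label that his mechanism draws for $X'$, and Alice's bit is the output of the classifier. This is a NIKE.

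Conversely, take a NIKE, and let $\ell$ be the length of $M_B$. Let $\Theta^t_X=(a,u)$, where $a$ is Alice's coin string and $u$ is a uniform string of the same length. A target feature is
$$(M_A(a),\ j,\ u\oplus ja),\qquad j\text{ a fair bit}.$$
A source feature is a uniform index $i\le\ell$, tagged to distinguish it from a target feature. The mechanism parameter is Bob's coin string $a'$. It labels an index $i$ with the $i$th bit of $M_B(a')$, and a target feature with $k_B(a',M_A)$.

With $m=\lambda\ell$ and $n=\lambda$, the learner sees all of $M_B$ and both shares of $a$, except with negligible probability. It outputs $k_A$. Without $U$, it sees a single uniform share, so its input can be simulated from $(M_A,M_B)$. Its advantage is then negligible.

Mixing the source distribution with the uniform distribution on all features, with weight $2^{-\lambda}$, ensures $P_T\ll P_S$ and changes the data negligibly. ∎

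### A.6 Proof of Theorem 5

**Necessity.** Suppose $b$ achieves a computational gain $\gamma$, and put $T=(D,X')$. Then $L(b)\ge H(Y'\mid T,U)$, and this differs negligibly from $H(Y'\mid T)$.

Let $f$ map the coins of the whole experiment to $T$, and put $\delta=2^{-12}\gamma^2$. Suppose an efficient $A$ achieves distance at most $\delta$ in Fact B for infinitely many $\lambda$. Run $A(T)$ independently $\lceil\delta^{-2}\rceil$ times, compute $Y'$ from each output, and take the average $\bar p$. Then
$$\mathbb E\bigl|\bar p-P(Y'=1\mid T)\bigr|\le2\delta.$$
By Lemma 9(ii), an efficient predictor from $T$ has loss at most $H(Y'\mid T)+\gamma/4$ for these $\lambda$. This contradicts the gain. So Fact B gives OWFs.

**Sufficiency.** Let $F_K:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ be pseudorandom, with $\lambda$-bit keys. The target label is a fair bit. If the label distribution is shifted, let the source label have any other fixed bias. Let $\Theta_{X_y}=K_y$ be a uniform key, shared or redrawn across domains as the shift condition requires.

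Put $\delta=1/(4\lambda(m+1))$. Given $Y=y$, the feature is $(y,K_y)$ with probability $\delta$. Otherwise it is the commitment of Naor (1991),
$$(z,\ s,\ F_{K_y}(z)\oplus ys),\qquad z\in\{0,1\}^\lambda,\ s\in\{0,1\}^{3\lambda}\text{ uniform}.$$
Such a feature determines $y$ unless $s=F_K(z)\oplus F_{K'}(z)$ for some $K,K'$. That event has probability at most $2^{-\lambda}$. Hence $H(Y'\mid X')$ is negligible, and so are $I(Y';U\mid D,X')$ and $L-\mathcal R$.

With $n=\lceil2\lambda/\delta\rceil$, the unlabelled data contain both target keys except with negligible probability. The learner then decodes $Y'$ and attains loss at most $1/\lambda$.

With probability at least $1-1/(4\lambda)$, no key appears in $(D,X')$. Condition on this event, which is independent of the keys and labels. Replacing the pseudorandom functions by random functions makes the features independent of the labels, up to negligible error. An efficient classifier without $U$ therefore has accuracy at most $1/2+1/(8\lambda)$ plus a negligible term. Lemma 9(i) completes the proof. ∎

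### A.7 Proof of Theorem 7

We may take $c\ge4$ to be an integer. Put $\bar m=d^c$, choose $q$ from the LWE assumption with $a=c+1$, and fix a small constant $\eta>0$. Put $M=\lceil2d\log_2q\rceil$ and $J=\lceil\bar m/\eta\rceil$.

**The features.** The parameter $\Theta_X$ consists of uniform *steps* $a_1,\dots,a_M\in\mathbb Z_q^d$ and uniform bits $r_{ji}$. They define $J$ walks
$$z_{j,l}=\sum_{i\le l}r_{ji}a_i,\qquad j\le J,\quad 0\le l\le M.$$
The vector $x$ is a uniformly chosen step with probability $\eta$, and a uniformly chosen walk point $z_{j,l}$ with probability $\eta/\bar m$. Otherwise it is a uniformly chosen endpoint $z_{j,M}$. The coordinate $w$ is independent and uniform.

**Upper bound.** The phase $\varphi(x)=2\pi\langle\theta,x\rangle/q$ is additive modulo $2\pi$. Since $q$ is odd,
$$\mathbb E\bigl[2(2Y-1)e^{-2\pi\mathrm i w/q}\mid x,\theta\bigr]=e^{\mathrm i\varphi(x)}.\tag{6}$$
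Call a vector *frequent* if it occurs at least $\rho=\lceil C(M/\eta)^2\log d\rceil$ times in the labelled sample, where $C$ is a large constant. Take $m=\lceil2\rho M/\eta\rceil=O(d^3\log^4d)$ and $n=\lceil dJ(M+1)\bar m/\eta\rceil$.

By the Chernoff and Hoeffding inequalities, the following hold with probability $1-o(1)$:

- every step is frequent;
- the empirical version of (6) gives the phase of every frequent vector within $\eta/M$;
- every walk point occurs in $U$.

Form a graph on $0$, the unlabelled vectors and the test vector. Put an edge from $x$ to $x'$ whenever $x'-x$ is frequent. On the event above, the test vector is at most $M$ edges from $0$. Adding the estimated phases along a shortest path gives its phase within $\eta$, and hence the probability (2) within $\eta/2$. If there is no path, use $1/2$. The mean absolute error is at most $\eta$ for large $d$, so Lemma 9(ii) gives $\mathcal R\le8\sqrt\eta$.

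**Lower bound.** With probability at least $1-4\eta$, none of the $\bar m+1$ features comes from the walk-point component, and the test feature is an endpoint whose index is absent from the training sample. Condition on any choice of components and indices with these properties. We make three replacements.

First, the maps $r\mapsto\sum_ir_ia_i$ form a universal hash family. By the leftover hash lemma (Håstad et al., 1999), the steps and endpoints are jointly within total variation distance $J\sqrt{q^d2^{-M}}\le Jq^{-d/2}$ of independent uniform vectors. Replace them by such vectors.

Second, for each of these vectors, replace $\langle\theta,x\rangle$ in (2) by $\langle\theta,x\rangle+e$, with one LWE error per vector. A label probability moves by at most $\pi|e|/q$. The total variation cost is at most $\pi(\bar m+1)d^{-c-1}=o(1)$.

Third, use LWE to replace these noisy inner products by independent uniform residues. The test label is now a fair bit, independent of the learner's input.

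Every efficient classifier therefore has accuracy at most $1/2+2\eta+o(1)$. By Lemma 9(i), every efficient predictor has $L\ge\log2-4\eta-o(1)$. Writing $p$ for the probability (2), Pinsker's inequality gives
$$H(Y'\mid X',\Theta)\le\log2-2\,\mathbb E(p-\tfrac12)^2=\log2-\tfrac14.$$
Thus $\mathcal R\ge1/4-4\eta-o(1)$. Taking $\eta$ small enough proves both claims. ∎

### A.8 Proof of Proposition 8

Let $f_c(\lambda)$ be the least log-loss of a predictor of size $\lambda^c$ that does not use $U$. By a diagonal argument, pass to an infinite subset of $\Lambda$ on which $f_c(\lambda)$ converges for every integer $c$. The limits decrease to some $f$. On this subset, every efficient predictor without $U$ has loss at least $f-o(1)$, and one such predictor $p$ has loss at most $f+\gamma^2/8$ for large $\lambda$.

Let $\hat y$ be the classifier that uses $U$, and put $g=\hat y-\mathbf 1\{p\ge1/2\}$. The hypothesis gives $\mathbb E[(2Y'-1)g]\ge\gamma$. Also $(2p-1)g\le0$ pointwise. Hence $\mathbb E[(Y'-p)g]\ge\gamma/2$.

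Add $2\gamma g$ to the log-odds of $p$. As a function of the log-odds, the log-loss has derivative $p-Y'$ and second derivative at most $1/4$. The expected loss therefore falls by at least $\gamma^2-\gamma^2/2$. Allowing $\gamma^2/8$ for rounding, we obtain an efficient predictor using $U$ with loss at most $f-\gamma^2/4$. This is a gain, and Theorem 2 applies. ∎
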